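# Unassisted Compression with Classical Side Information Encodes the Quantum Capacity, or: The Unassisted Price of Ignorance Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the compression of a memoryless quantum source when only the decoder knows which states were emitted, and no entanglement is shared. This is one edge of the classical-quantum Slepian-Wolf rate region. Khanian and Winter found the optimal rate for generic sources, and asked what happens in general and whether entanglement can lower the rate.

We show that the general problem contains the quantum capacity problem. From any finite dimensional channel $\mathcal N$ and any $\epsilon>0$ we construct a finite, non-generic source and an integer $h$, such that the optimal unassisted rate is within $\epsilon$ of $h-Q(\mathcal N)$. The entanglement-assisted rate of the same source is within $\epsilon$ of a smaller, explicit single-letter quantity. Hence entanglement can strictly lower the rate, and the unassisted rate is not additive. Combining our reduction with the recently proved uncomputability of the quantum capacity, we find that no algorithm approximates the unassisted rate, or the unassisted rate region, of all finite sources within any fixed additive error.

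## I. Source and compression model

By the Slepian-Wolf theorem [1], classical side information is as useful at the decoder alone as it is at both ends. The corresponding question for Schumacher compression [2] goes back to [3], and was pursued in [4,5]. For a source with a classical part $X$ and a quantum part $B$, Devetak and Winter [4] determined the rate for $X$ when the decoder has $B$.

Khanian and Winter [6] treated the opposite edge of the rate region, where the decoder has $X$. For generic sources they found the optimal rate to be $\frac12(S(B)+S(B|X))$, and they called its excess over $S(B|X)$ the price of ignorance. For other sources they gave better codes that use shared entanglement. They left open the general rate region, and whether this entanglement is needed. One-shot bounds and extensions appear in [7,8]. Entanglement is known to help in models without side information at the decoder [9].

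Here we show that entanglement is needed, and that without it the general problem is at least as hard as finding the quantum capacity of an arbitrary channel.

**Notation.** Systems are finite dimensional and logarithms are binary. We write $\pi^A$ for the maximally mixed state, $\pi_{\mathcal S}$ for the normalized projector onto a subspace, and $\Phi$ for the standard maximally entangled state. The $d^2$ Weyl (generalized Pauli) operators in dimension $d$ are denoted $P_j$, and $|\Phi_b\rangle=(P_b\otimes 1)|\Phi\rangle$. A *BB84 state* is a vector of the computational or the Fourier basis. The quantum capacity $Q(\mathcal N)$ is the supremum over $n$ of $1/n$ times the maximal coherent information of $\mathcal N^{\otimes n}$ [11].

A source is a state
$$\omega^{XBR}=\sum_x p(x)\,|x\rangle\langle x|^X\otimes\psi_x^{BR},$$
with finitely many pure states $\psi_x$.

**Unassisted model.** Bob applies an isometry $B^n\to CW$, sends $C$ to Debbie, and keeps the environment $W$. Debbie knows $x^n$. She has to recreate $\psi_{x^n}^{B^nR^n}$, without access to $R^n$, with average fidelity tending to one. The infimum of the achievable rates $\frac1n\log|C|$ is $R_B^*(\omega)$. Every such sequence of codes obeys the decoupling condition [6, Lemma 1]
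$$I(W:R^n|X^n)=o(n).\tag{1}$$

**Entanglement-assisted model.** Let $R_B^{\rm ea}(\omega)$ be the optimal rate when Bob and Debbie share ebits. Let $I_\delta$ be the supremum of $I(X:W)$ over channels $B\to W$ with $I(R:W|X)\le\delta$, and put $\widetilde I_0=\lim_{\delta\searrow0}I_\delta$. By [6, Theorems 4 and 8],
$$\tfrac12\big(S(B)+S(B|X)-\widetilde I_0\big)\le R_B^{\rm ea}\le\tfrac12\big(S(B)+S(B|X)-I_0\big).\tag{2}$$

Our main result involves two parameters of a channel, defined in Subsec. II A. One is an integer $a$, at least the cube of the output dimension. The other is $\Gamma\geq0$, the entanglement-assisted classical capacity of an auxiliary channel.

**Theorem 1.** *For every channel $\mathcal N$ and every $\epsilon>0$, there are a source $\omega$ with $|R|=2$ and an integer $h$ such that*
$$\big|R_B^*(\omega)-(h-Q(\mathcal N))\big|\le\epsilon,\qquad \big|R_B^{\rm ea}(\omega)-(h-2\log a-\tfrac12\Gamma)\big|\le\epsilon .$$
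*If $\epsilon$ is rational and the Choi matrix of $\mathcal N$ has algebraic entries, then $\omega$ has rational probabilities and algebraic amplitudes. In that case an algorithm outputs $\omega$, $h$, $a$ and arbitrarily good approximations of $\Gamma$.*

**Corollary 2.** *The gap $R_B^*-R_B^{\rm ea}$ can be arbitrarily large. Moreover, there are sources with $R_B^*(\omega\otimes\omega')<R_B^*(\omega)+R_B^*(\omega')$.*

The next corollary, and nothing else in this paper, relies on the recent preprint [10]. We use its result in the following weak form: *no algorithm, given a Choi matrix with algebraic entries and a rational $\epsilon>0$, always outputs the quantum capacity within $\epsilon$.*

**Corollary 3.** *Fix $c>0$. No algorithm outputs $R_B^*(\omega)$ within $c$ for every source with rational probabilities and algebraic amplitudes. This holds even if it is also given $R_B^{\rm ea}(\omega)$ within one qubit. Nor can the unassisted classical-quantum Slepian-Wolf region of these sources be computed within Hausdorff distance $c$.*

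Several ingredients are borrowed. Extending a channel by Weyl operators is a device from the study of additivity [13]. The entropy minimization in Lemma 4 resembles those for the entanglement of purification and for quantum rate distortion [14]. Hiding data among test states comes from quantum cryptography [15]. We also use random conditioning in the spirit of [16], and a telescoping continuity argument as in [17]. The new element is a source that forces every good compression code to solve a given channel coding problem.

In Sec. II we build the source, and in Sec. III we determine its two rates. Sec. IV proves the statements above, and Sec. V lists open problems. The main lemma of the converse is proved in Appendix B.

## II. A source built from a channel

### A. Quantum capacity as a minimum entropy

Let $V:A'\to A\otimes E_0$ be a Stinespring isometry of $\mathcal N$, and write $Q=Q(\mathcal N)$. By enlarging the spaces, we may take $d=|A|\ge2$ and $|E_0|$ to be powers of two. Put $E=E_0\otimes\mathbb C^{d^2}$, $a=d|E|$, and
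$$\mathcal S=\operatorname{span}\big\{(P_j\otimes1)V|v\rangle\otimes|j\rangle\big\}\subset A\otimes E,$$
where $j$ ranges over the Weyl labels and $|v\rangle$ over $A'$.

Let $\Gamma$ be the maximum of $I(A:F)$ over states on $\mathcal S\otimes F$. This is the entanglement-assisted classical capacity of $\operatorname{Tr}_E$ restricted to $\mathcal S$ [12]. Pure states with $|F|=\dim\mathcal S$ suffice, so $\Gamma$ can be computed to any precision.

**Lemma 4.**

*(a) Every state on $\mathcal S^{\otimes n}\otimes F$ has $S(F|A^n)\ge-nQ$.*

*(b) Let $\gamma>0$. For $n$ running through the multiples of some integer, there are pure states $\Psi_n$ on $\mathcal S^{\otimes n}\otimes F$ with $\|\Psi_n^{A^n}-\pi\|_1\to0$. They are at vanishing trace distance from pure states $\Psi_n'$ on $A^nE^nF$ whose marginal on $A^nF$ has rank at most $2^{n(\log d-Q+\gamma)}$.*

*(c) Some pure state on $\mathcal S\otimes F$ has marginal $\pi^A$ and $I(A:F)=\Gamma$.*

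*Proof.* (a) Measure the labels $j^n$ contained in $E^n$. Given the outcome, the state of $A^nF$ is an output of $\mathcal N^{\otimes n}\otimes\mathrm{id}$, up to a unitary on $A^n$. Now use the concavity of the conditional entropy.

(b) Choose $\ell$ and a pure state $\phi$ on $F_0A^\ell E_0^\ell$, in the range of $1\otimes V^{\otimes\ell}$, with $S(A^\ell)-S(E_0^\ell)\ge\ell(Q-\gamma/4)$. Let $n=m\ell$ and $N=\lceil 2^{n\log d-mS(A^\ell)+n\gamma/4}\rceil$.

The typical part $\beta$ of $(\phi^{A^\ell})^{\otimes m}$ has $\operatorname{Tr}\beta\to1$ and $\|\beta\|_\infty\le2^{-mS(A^\ell)+o(n)}$. For independent, uniformly random strings $j_1,\dots,j_N$ of $n$ Weyl labels,
$$\mathbb E\Big\|\frac1N\sum_rP_{j_r}\beta P_{j_r}^\dagger-(\operatorname{Tr}\beta)\pi\Big\|_1^2\le\frac{d^n\operatorname{Tr}\beta^2}{N}\to0 .$$
Fix strings that meet this bound, and set
$$|\Psi_n\rangle=N^{-1/2}\sum_r|r\rangle^{F_1}\otimes P_{j_r}|\phi\rangle^{\otimes m}\otimes|j_r\rangle,\qquad F=F_0^mF_1 .$$
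Projecting $E_0^n$ onto its typical subspace and normalizing gives $\Psi_n'$. Its Schmidt rank across $A^nF:E^n$ is at most $N2^{mS(E_0^\ell)+o(n)}$.

(c) Applying $P_j$ to $A$ and shifting the label in $E$ by $j$ preserves $\mathcal S$. Do this to an optimal state, with $j$ uniformly random and recorded in $F$. Then enlarge $F$ to a purifying system. Neither step decreases $I(A:F)$. ∎

Thus, among states on $\mathcal S^{\otimes n}\otimes F$ with asymptotically maximally mixed $A^n$, the least rate of $S(A^nF)$ is $\log d-Q$. We shall make Bob pay this entropy.

### B. Signals and tests

Bob will receive $T$ slots. One is *active*, and the others hold random pure states known to Debbie. To keep the rate low, he must leave nearly all of these in his environment. Rare test letters forbid the environment to reveal which slot is active. The environment therefore contains a register for the active slot as well, and further tests dictate its content.

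Let $T$ be a power of two. A slot is a system
$$H=A\otimes L,\qquad L=E\otimes M,\qquad |M|=2a^7T .$$
We put $h=\log|H|$, and take $T\ge h$. Let $G$ be a copy of $A$.

Let $b$ and $k$ label the Weyl operators of $A$ and $E$, respectively, and write $\mathcal S_{bk}=(P_b\otimes P_k)\mathcal S$. Let $g$ range over the Weyl operators of $\mathcal S$, extended by the identity on $\mathcal S^\perp$. An *instruction* $u=(k,b,g)$ names the unitary
$$U_u=(P_b\otimes P_k)\,g\,(P_b\otimes1)^\dagger\quad\text{on }A\otimes E.$$
For $g=1$ this is $1\otimes P_k$. We identify all the triples $(k,b,1)$ with a single instruction $k$, which does not reveal $b$. There are at most $a^4$ instructions, and we add unused ones to reach this number. The register $Z$ has basis $|s,u\rangle$, where $s\in\{1,\dots,T\}$ names the active slot. Put
$$B'=Z\otimes G\otimes H_1\otimes\cdots\otimes H_T .$$

All expectations in this subsection are uniform. On $ZL_s$, define
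$$\kappa_s=\mathbb E_k|s,k\rangle\langle s,k|\otimes|0\rangle\langle0|,\qquad \kappa_{sbk}=\mathbb E_g|s,(k,b,g)\rangle\langle s,(k,b,g)|\otimes|0\rangle\langle0| .$$
Let $y=(y_1,\dots,y_T)$ label BB84 states $\xi_{y_j}$ of the slots. The *signal states* on $B'$ are
$$\alpha_{sby}=\kappa_s\otimes\Phi_b^{A_sG}\otimes\bigotimes_{j\ne s}\xi_{y_j}^{H_j}.$$
The label $y_s$ is not used.

Next we list pairs of states $\alpha\sim\alpha'$, each in both orders. First, every signal state is paired with itself. Then, for all $s\neq t$, we include
$$\kappa_s\otimes\beta^{A_sG}\otimes\pi^{H_t}\ \sim\ \kappa_t\otimes\beta^{A_sG}\otimes\pi^{L_s}\otimes\pi^{A_t},\tag{T1}$$
$$\kappa_{sbk}\otimes\Phi_b^{A_sG}\otimes\pi^{H_t}\ \sim\ \kappa_t\otimes\pi^{A_tG}\otimes\pi_{\mathcal S_{bk}}^{A_sE_s}\otimes\pi^{M_s}.\tag{T2}$$
In (T1), $\beta$ is any $\Phi_b$, or any $\zeta\otimes\pi^G$ with $\zeta$ a BB84 state of $A$. In (T2), $b$ and $k$ are arbitrary. Both sides also carry the same factor $\bigotimes_{j\neq s,t}\xi_{y_j}$, with arbitrary labels.

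Every listed state has marginal $\pi^G$ and rank at most $a^3|M|$. Fix a purification $|\alpha\rangle^{B'D}$ of each, with $|D|=a^3|M|$. Bob's system is $B=B'\otimes D\otimes\mathbb C^2$. For $\theta=(j,c)$, consisting of a Weyl label of $D$ and a bit, let
$$|\alpha,\theta\rangle=(1\otimes P_j)|\alpha\rangle\otimes|c\rangle .$$
The average of this state over $\theta$ is $\alpha\otimes\pi$.

**Definition 5.** For $0<\eta<1/4$, the source $\omega$ has two kinds of letters, each kind uniformly distributed.

- With total probability $1-\eta$, it emits a *signal letter* $x=(s,b,y,\theta)$, with $|\psi_x\rangle=|\alpha_{sby},\theta\rangle^B|0\rangle^R$.
- With total probability $\eta$, it emits a *test letter* $x=(\alpha,\alpha',j,j')$, where $\alpha\sim\alpha'$, with
$$|\psi_x\rangle=\tfrac1{\sqrt2}\big(|\alpha,(j,0)\rangle^B|0\rangle^R+|\alpha',(j',1)\rangle^B|1\rangle^R\big).$$

## III. Optimal compression rates

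We write $\epsilon_T$ for an error of at most $\mathrm{poly}(a)\,h\,(h/T)^{1/16}$, with a universal polynomial. Since $h=\log(2a^8T)$, it vanishes as $T\to\infty$. It does not depend on $\eta$, on the block length, or on $|W|$.

### A. Converse bound

The following lemma is proved in Appendix B.

**Lemma 6 (Rigidity).** *Feed a channel $\mathcal T:B'^{\,n}\to W$ with independent, uniformly random signal states. Denote their labels by $X_0=(s^n,b^n,y^n)$, and let $Y=y^n$. Put*
$$\Delta_i=\mathbb E\max_{\alpha\sim\alpha'}\Big\|\mathcal T\Big((\alpha-\alpha')_i\otimes\bigotimes_{l\ne i}\alpha_{s_lb_ly_l}\Big)\Big\|_1 .$$
*Suppose that $I(Y:W)\ge n(T-4)h$ and $\frac1n\sum_i\Delta_i\le1/T$. Then*
$$S(W|X_0)\ge n(h-Q-\epsilon_T).$$
*If $n=1$, then also $I(b:W|s,y)\le\Gamma+\epsilon_T$.*

**Theorem 7.** *The source of Definition 5 satisfies*
$$R_B^*\ge(1-2\eta)(h-Q-\epsilon_T)-2\eta .$$

*Proof.* Take a sequence of codes of asymptotic rate $R_B$, and let $\mathcal T_0:B^n\to W$ be the channel to Bob's environment. The source is fixed throughout, and $n\to\infty$.

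First we show that the tests are passed. Keep the states $\psi_{x_l}^B$ at all positions $l\ne i$. At position $i$, insert either branch $|\alpha,(j,0)\rangle$ or $|\alpha',(j',1)\rangle$ of a test letter. Let $\Delta_i^0(x^n)$ be the trace norm distance between the two outputs of $\mathcal T_0$, maximized over test letters. It does not depend on $x_i$.

Measuring $R_i$ and using Pinsker's inequality gives
$$I(W:R_i|X^n)\ge\frac{\min_xp(x)}{8\ln2}\,\mathbb E(\Delta_i^0)^2 .$$
The $R_i$ are independent given $X^n$, so the left-hand sides add up to at most $I(W:R^n|X^n)$. By (1), $\mathbb E\sum_i\Delta_i^0=o(n)$.

Next we remove the test letters. With probability tending to one, there are at most $2\eta n$ of them. Hence we can fix their positions and values so that there are at most $2\eta n$, and the conditional expectation of $\sum_i\Delta_i^0$ is $o(n)$.

Absorb these fixed inputs into $\mathcal T_0$. The resulting channel acts on $n'\ge(1-2\eta)n$ independent signal letters. It has a dilation whose discarded system consists of $C$ and at most $2\eta n$ reference qubits. This system has at most $n'R'+o(n)$ qubits, where
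$$R'=\frac{R_B+2\eta}{1-2\eta}.$$
We now write $n$ for $n'$. We must show $R'\ge h-Q-\epsilon_T$, so we may assume $R'\le h$.

Signal letters are pure, and their average has entropy at least $(T-1)h$. Therefore, using subadditivity for the second inequality,
$$S(W|X_0\theta^n)\le nR'+o(n),\qquad S(W)\ge n(T-1)h-nR'-o(n).\tag{3}$$

Each signal state is paired with itself, so any two values of $\theta_i$ are linked by at most two tests. Changing $\theta_i$ thus moves the output by at most $2\Delta_i^0$. By independence of the labels and Lemma 10,
$$I(\theta^n:W|X_0)\le\sum_iI(\theta_i:W|X_0\theta_{\ne i})=o(n).$$
Consequently,
$$S(W|X_0)\le nR'+o(n).\tag{4}$$

Finally, average over $\theta^n$ by setting $\mathcal T(\cdot)=\mathcal T_0(\,\cdot\otimes\pi)$. By convexity, this channel has $\sum_i\Delta_i=o(n)$. From (3), (4) and $\log(Td^2)\le h-1$, for large $n$,
$$I(Y:W)\ge S(W)-S(W|X_0)-n\log(Td^2)\ge n(T-4)h .$$
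Lemma 6 now applies, and (4) completes the proof. ∎

### B. Achievable rates

Let $\Lambda:G^n\to E^nF$ be an isometry, and put $|\widetilde\Psi\rangle=(1\otimes\Lambda)|\Phi\rangle^{\otimes n}$, a state on $A^nE^nF$. Suppose for the moment that Bob and Debbie share $n$ copies of $\Phi^{MM'}$. Bob encodes as follows.

1. He applies $\Lambda$ to $G^n$.
2. In each letter, controlled on the value $(s,u)$ of $Z$, he swaps $L_s$ with that letter's output $E$ of $\Lambda$ and entangled register $M$.
3. With the same control, he applies $U_u$ to $A_sE_s$.

On every source state the register swapped out is in the state $|0\rangle$, so we omit it. Let $W$ consist of $F$ and all the slots. The remaining system, $C_0=(Z\otimes D\otimes\mathbb C^2)^{\otimes n}$, has dimension $|M|^{2n}$.

Since $\psi_x^G=\pi$, each $|\psi_x\rangle$ arises from $\Phi^{AG}$ by an isometry on the first factor. For fixed $x^n$, the final pure state on $C_0WR^nM'^{\,n}$ is therefore an isometric image of $\widetilde\Psi$. In the analysis we may substitute another pure state for $\widetilde\Psi$, which moves the final state by the same distance. We need two properties.

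**(P1)** *If the substituted state lies in $\mathcal S^{\otimes n}\otimes F$, then $W$ and $R^n$ are in a product state for every $x^n$.*

Indeed, each listed state $\alpha$ induces a channel $\mathcal K_\alpha$ from one factor $AE$ to the slots of that letter. A test letter has marginal $\frac12(\alpha\otimes|0\rangle\langle0|+\alpha'\otimes|1\rangle\langle1|)$ on $B'R$. So it suffices that $\mathcal K_\alpha=\mathcal K_{\alpha'}$ on operators supported on $\mathcal S$.

In (T1), the average over $k$ completely depolarizes $E$. Both channels therefore discard $E$, map $A$ to $A_s$ as prescribed by $\beta$, and output $\pi^{L_s}\otimes\pi^{H_t}$. In (T2), the average over $g$ completely depolarizes $\mathcal S$. Both channels are then constant, with output $\pi_{\mathcal S_{bk}}\otimes\pi^{M_s}\otimes\pi^{H_t}$. In all cases the other slots are untouched.

**(P2)** *If the substituted state has rank $r$ on $A^nF$, and $x^n$ contains $n_1$ test letters, then $WR^n$ has rank at most $r\,|L|^n\,(2d|H|^T)^{n_1}$.*

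Indeed, in a signal letter the system $A$ appears in the active slot, rotated by $P_b$. It is accompanied by $\pi^L$ and by pure states. For a test letter, tracing out its $A$ multiplies the rank by at most $d$. Including its slots and reference multiplies the rank by at most $2|H|^T$.

**Theorem 8.** *If $2\eta\log(2d|H|^T)\le1$, then*
$$R_B^*\le h-Q+2\eta\log(2d|H|^T).$$

*Proof.* Fix $0<\gamma<1$, and put
$$\mu=\log|M|,\qquad R_1=h-Q+\gamma+2\eta\log(2d|H|^T).$$
By Lemma 4(b) and Uhlmann's theorem, we can choose $\Lambda$ so that $\widetilde\Psi$ is at vanishing distance from both $\Psi_n$ and $\Psi_n'$.

After the encoding above, Bob applies a unitary to the $2n\mu$ qubits of $C_0$. He keeps a part $C''$ of
$$e=\big\lfloor\tfrac n2(3\mu-R_1-\gamma)\big\rfloor$$
qubits, and sends the rest, $C'$. Here $0\le e\le n\mu$, because $\mu\le R_1+\gamma\le3\mu$.

Substitute $\Psi_n'$, and let $x^n$ contain at most $2\eta n$ test letters. By (P2), the state of $WR^n$ has rank at most $2^{nR_1}$. The state of $C_0WR^n$ is purified by the maximally mixed system $M'^{\,n}$, so its purity is $2^{-n\mu}$. For a Haar random unitary, Lemma 13 gives
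$$\mathbb E\big\|\rho^{C''WR^n}-\pi^{C''}\otimes\rho^{WR^n}\big\|_1^2\le2^{2e-2n\mu}\,2^{nR_1}\,2^{-n\mu}\le2^{-n\gamma}.$$
Fix a unitary that is good on average over $x^n$.

Using also (P1) for $\Psi_n$, we see that the actual state of $C''WR^n$ approaches $\pi\otimes\rho^W\otimes\psi_{x^n}^{R^n}$, on average over $x^n$. Debbie holds the purifying system $C'M'^{\,n}$ and knows $x^n$. By Uhlmann's theorem she recovers $\psi_{x^n}$, in tensor product with $e$ ebits shared with Bob, with vanishing error.

Bob now sends $n\mu-e$ further qubits to restore the initial $n\mu$ ebits. In all he has sent
$$(2n\mu-e)+(n\mu-e)\le n(R_1+\gamma)+2$$
qubits.

To dispense with the initial entanglement, he creates it once by sending $n\mu$ qubits, and runs the protocol on $m$ successive blocks. For fixed $m$, the trace distance errors add up to a vanishing total, and the rate is $R_1+\gamma+\mu/m$. A bounded number of leftover letters can be sent uncompressed. Let $m\to\infty$ and $\gamma\to0$. ∎

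### C. Optimal rate with entanglement assistance

Here $o_\eta(1)$ denotes a term that vanishes as $\eta\to0$, with an explicit bound in terms of $\eta$ and $|B|$.

**Theorem 9.** *The source of Definition 5 satisfies*
$$\big|R_B^{\rm ea}-(h-2\log a-\tfrac12\Gamma)\big|\le\epsilon_T+o_\eta(1).$$

*Proof.* The average signal letter is maximally mixed on a subspace of dimension $2Ta^2|D|\,|H|^{T-1}$. Also $S(B|X)=\eta$. Hence
$$S(B)+S(B|X)=(T+1)h-4\log a+o_\eta(1).$$
By (2), it remains to show that $I_0$ and $\widetilde I_0$ are both close to $(T-1)h+\Gamma$.

For the lower bound, use the encoding of Subsec. B with $n=1$, with $\widetilde\Psi$ from Lemma 4(c), and with $M$ prepared maximally mixed. By (P1), $I(R:W|X)=0$. On signal letters,
$$S(W)=Th+S(F),\qquad S(W|X)=S(AF)+\log|L| .$$
Thus $I_0\ge(1-\eta)\big((T-1)h+\Gamma\big)$.

For the upper bound, consider channels with $I(R:W|X)\le\delta\to0$. Restricting to signal letters changes $I(X:W)$ by $o_\eta(1)$. As in Theorem 7, all tests are passed with vanishing error, and $I(\theta:W|s,b,y)\to0$. So we may average over $\theta$.

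If $I(y:W)<(T-4)h$, then $I(s,b,y:W)\le(T-3)h$. Otherwise Lemma 6 applies, and we write
$$I(s,b,y:W)=I(s:W)+I(y:W|s)+I(b:W|s,y).$$
The first term tends to zero, as one sees by averaging (T1) with $\beta=\Phi_b$ over $b$ and $y$. The second is at most $(T-1)h$, by data processing. The third is at most $\Gamma+\epsilon_T$. ∎

## IV. Consequences for the full rate region

*Proof of Theorem 1.* In Theorems 7–9, choose first $T$ large and then a small rational $\eta$. All error terms are explicit, so both choices can be computed from $a$ and $\epsilon$. The construction uses only roots of unity, Stinespring dilation, orthonormalization and purification, all of which are effective over the algebraic numbers. ∎

*Proof of Corollary 2.* Since $Q\le\log d$ and $a\ge d^3$, the gap in Theorem 1 is at least $5\log d-2\epsilon$.

Take a source $\omega$ with a positive gap. By [6, Theorem 8], it has assisted codes of a rate $r<R_B^*(\omega)$ that use a finite rate of ebits. Let $\omega'$ be a generic source, meaning that one of its states has full support on Bob's system. Its optimal unassisted code also distils $\frac12I(X:B)_{\omega'}$ ebits per letter [6, Theorem 11]. Choose $\omega'$ so that this exceeds the rate of ebits needed for $\omega$. Compressing $\omega'$ first gives $R_B^*(\omega\otimes\omega')\le r+R_B^*(\omega')$. ∎

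*Proof of Corollary 3.* Suppose such an algorithm exists. Given $\mathcal N$ and $\epsilon$, take an integer $m\ge(c+1)/\epsilon$, and apply Theorem 1 to $\mathcal N^{\otimes m}$ with tolerance $1/2$. The theorem lets us compute the assisted rate within one qubit. The algorithm then yields $Q(\mathcal N^{\otimes m})=mQ(\mathcal N)$ within $c+1$, and hence $Q(\mathcal N)$ within $\epsilon$. This contradicts [10].

In the full Slepian-Wolf problem, Alice compresses $X^n$ at a rate $R_X$. The infimum of $R_B$ over the rate region is $R_B^*$: Alice can send $X^n$ uncompressed, and a decoder who knows $X^n$ can simulate any message of hers. An approximation of the region therefore gives one of $R_B^*$. ∎

## V. Discussion and Open Problems

The unassisted rate has a simple formula on generic sources [6], while on the remaining ones it reproduces the quantum capacity of every channel to any accuracy. Given [10], the general rate region therefore has no effective description by entropies of auxiliary systems of computably bounded dimension. The difficulty in our examples is due to the absence of entanglement, since their assisted rate is explicit.

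Our sources are large, and they reproduce the capacity only up to a prescribed error. We have not shown that some single source has an uncomputable rate, or that uncomputability persists when $|X|$ and $|B|$ are fixed. Both questions remain open.

It would also be useful to find the smallest source for which entanglement helps, and to know how large the ratio $R_B^*/R_B^{\rm ea}$ can be. Finally, we do not know an equally direct reduction in the opposite direction, expressing $R_B^*$ for an arbitrary source through the quantum capacity of one channel.

## Appendix A: Miscellaneous facts

**Lemma 10** (Alicki-Fannes; Winter [18]). *If $\|\rho^{KO}-\sigma^{KO}\|_1\le\delta$, then*
$$|S(K|O)_\rho-S(K|O)_\sigma|\le\delta\log|K|+\sqrt{2\delta}.$$

If the marginals on $O$ agree, the same bound holds for $S(KO)$.

**Lemma 11** (Gentle measurement, cf. [19]). *Let $\Pi$ be a projector on $K$. Let $\mathcal C$ be the channel that measures $\{\Pi,1-\Pi\}$ and, on the second outcome, replaces $K$ by a fixed state in the range of $\Pi$. If $\operatorname{Tr}\rho^{K}\Pi\ge1-\delta$, then $\|\mathcal C(\rho^{KO})-\rho^{KO}\|_1\le3\sqrt\delta$.*

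For a projector of rank one, $\mathcal C(\rho)=\Pi\otimes\rho^O$.

**Lemma 12** (Joint recovery). *Feed a channel $\mathcal W:H^{\otimes m}\to W$ with independent, uniformly random BB84 states, with labels $Y_q$. Put $\lambda_q=\log|H|-I(Y_q:W)$. Then there is a single channel $\mathcal R:W\to\hat H^{\otimes m}$ with the following property for every $q$. If input $q$ is half of $\Phi^{\bar HH}$ and the others are maximally mixed, the resulting state of $\bar H\hat H_q$ satisfies $\operatorname{Tr}\rho\,\Phi\ge1-3\lambda_q$.*

*Proof.* Let $\mathcal W_q$ be the channel from input $q$, with the other inputs maximally mixed. The Holevo quantities of its two bases add up to $2\log|H|-2\lambda_q$. Their sum is at most $I(\bar H:W)$, by [20, Lemma 1]. So $\bar H$ has mutual information at most $2\lambda_q$ with the complementary output.

The squared fidelity of two states is at least $2^{-D(\rho\|\sigma)}$, where $D$ is the relative entropy. Uhlmann's theorem thus gives a recovery map with overlap at least $2^{-2\lambda_q}$. The transpose channel of $\mathcal W_q$ attains at least the square of the optimal overlap [21], and $2^{-4\lambda_q}\ge1-3\lambda_q$.

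Now let $\sigma=\mathcal W(\pi)$, and take the transpose channel of $\mathcal W$,
$$\mathcal R(\cdot)=|H|^{-m}\,\mathcal W^\dagger(\sigma^{-1/2}\cdot\sigma^{-1/2}),$$
extended to a channel outside the support of $\sigma$. Since $\mathcal W_q^\dagger=|H|^{1-m}\operatorname{Tr}_{\ne q}\circ\,\mathcal W^\dagger$, its $q$-th marginal is the transpose channel of $\mathcal W_q$. ∎

**Lemma 13** (Decoupling [22]). *Apply a Haar random unitary to $C_0=C'C''$ in a state $\rho^{C_0O}$. The resulting state $\rho_U$ satisfies*
$$\mathbb E\big\|\rho_U^{C''O}-\pi\otimes\rho^O\big\|_1^2\le\frac{|C''|}{|C'|}\,\operatorname{rank}(\rho^O)\,\operatorname{Tr}(\rho^{C_0O})^2 .$$

## Appendix B: Proof of Lemma 6 (rigidity)

Constants in $O(\cdot)$ are bounded by a universal polynomial in $a$. In particular, they do not depend on $|M|$.

**Step 1: Finding the slots in the environment.** Define a channel $\mathcal W$ on all $nT$ slots as follows. In each letter it draws $s$ and $b$ at random, discards slot $s$, and prepares $\kappa_s\otimes\Phi_b^{A_sG}$. Then it applies $\mathcal T$. On BB84 inputs with labels $Y$, it produces the state of $YW$ in the lemma.

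For a slot $q$ and a set $J$ of other slots, put
$$\lambda(q|J)=h-I(Y_q:W|Y_J)\ge0 .$$
The labels are independent, so $\lambda(q|J)$ is non-increasing in $J$.

Give the slots independent uniform times in $[0,1]$, and let $J$ contain those with time at most $p=\sqrt{h/T}$. By the chain rule,
$$\sum_q\lambda(q|\text{slots earlier than }q)=nTh-I(Y:W)\le4nh .$$
For $q\in J$, the earlier slots lie in $J\setminus q$. Moreover, the event $q\in J$ is independent of $J\setminus q$. Hence
$$p\sum_q\mathbb E\,\lambda(q|J\setminus q)\le4nh .$$
We can therefore fix $J$ with
$$|J|+3\sum_{q\notin J}\lambda(q|J)\le13\,nTp .\tag{5}$$

For each $y_J$, apply Lemma 12 to the slots outside $J$, and dilate the recovery channel to an isometry. Append a fixed pure state for each slot in $J$. This maps $W$ isometrically into $nT$ registers $\hat H_q$ and a remainder, in a way that depends only on $y_J$. For $q\notin J$, the recovery error $1-\operatorname{Tr}\rho\,\Phi$, averaged over $y_J$, is at most $3\lambda(q|J)$.

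Consider a letter $i$ and two distinct slots $s,t$ in it. If either belongs to $J$, put $\delta_{ist}=1$. Otherwise let $\delta_{ist}$ be the sum of three terms:

- the test error $\Delta_i$;
- the recovery error of slot $s$, given that $t$ is active;
- the recovery error of slot $t$, given that $s$ is active.

Let $\delta_i$ be the average over $s\neq t$. A given slot is inactive with probability at least $1/2$, so (5) implies
$$\frac1n\sum_i\delta_i=O(p).\tag{6}$$

**Step 2: The content of the active slot.** Fix $i,s,t$ and write $\delta=\delta_{ist}$. The three claims of this step are trivial if $s$ or $t$ is in $J$, so assume that neither is.

Let $\mathcal F:ZGH_sH_t\to\hat H_s\hat H_tO$ be the following channel on registers of letter $i$. It draws all other inputs at random, applies $\mathcal T$, and applies the isometry of Step 1. The system $O$ contains all the other outputs, and classical copies of the labels drawn. The two sides of (T1), or of (T2), give outputs of $\mathcal F$ at distance at most $\delta$.

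Feed $\mathcal F$ with $\kappa_t$, and with $A_t,G,H_s$ maximally entangled with references $\bar A_t,\bar G,\bar H_s$. By Lemma 11, the output is within $3\sqrt\delta$ of $\Phi^{\bar H_s\hat H_s}\otimes\nu$, where $\nu$ is its marginal on the remaining systems. This $\nu$ is the Choi state of a channel $\mathcal G:A_tG\to\hat H_tO$.

For a state $\sigma$ on $A_tGA_sE_s$, apply the map $\rho\mapsto d^2a\operatorname{Tr}_{\rm references}[(\sigma^{\mathsf T}\otimes1)\rho]$. It enlarges trace norms by at most $d^2a$, and gives
$$\big\|\mathcal F(\kappa_t\otimes\sigma\otimes\pi^{M_s})-(\mathrm{id}_{H_s}\otimes\mathcal G)(\sigma\otimes\pi^{M_s})\big\|_1=O(\sqrt\delta).\tag{7}$$
This describes the output on the right-hand sides of (T1) and (T2), where slot $s$ is inactive. The tests transfer it to the case where $s$ is active.

*(i) On signal inputs with active slot $s$, the state is $O(\sqrt\delta)$-close to one in which $\hat L_s$ is maximally mixed, and independent of all other outputs and of $X_0$.*

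Take $\beta=\Phi_b$ in (T1). By (7), the output on the right-hand side is $O(\sqrt\delta)$-close to a product with $\pi^{\hat L_s}$. So is the output on the left-hand side. There, however, the label $y_t$ has been averaged out.

To restore it, use the input $\kappa_s\otimes\Phi_b\otimes\Phi^{\bar H_tH_t}$. Repeat the argument for (7) with $s$ and $t$ exchanged, keeping the reference $\bar H_t$. It shows that the output is $O(\sqrt\delta)$-close to the product of $\Phi^{\bar H_t\hat H_t}$ and its marginal on $\hat H_sO$. In that marginal, $\pi^{\hat L_s}$ splits off as we have just seen. Measuring $\bar H_t$ in one of the two bases at random generates $y_t$, and proves (i).

*(ii) Given $s$, $b$ and the instruction $k$, the pair $\hat A_s\hat E_s$ lies in $\mathcal S_{bk}$, except with probability $O(\sqrt\delta)$.*

By (7) this holds on the right-hand side of (T2), and hence on the left-hand side. There the instruction $k$ has weight $(\dim\mathcal S)^{-2}\ge a^{-2}$.

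*(iii) On the input $\kappa_s\otimes\Phi^{\bar AA_s}\otimes\pi^G\otimes\pi^{H_t}$, the state of $\bar A\hat A_s$ has overlap $1-O(\sqrt\delta)$ with $\Phi$.*

By (7) and (T1) with $\beta=\zeta\otimes\pi$, every BB84 state $\zeta$ passes from $A_s$ to $\hat A_s$ with error $O(\sqrt\delta)$. Let $\Pi_1$ and $\Pi_2$ project onto agreement of $\bar A$ and $\hat A_s$ in the two bases, using the complex conjugate basis on $\bar A$. They commute and their product is $\Phi$. Thus $\Phi\ge\Pi_1+\Pi_2-1$, which proves (iii).

Averaging over $s$ and $t$, all three claims hold for letter $i$ with error $O(\sqrt{\delta_i})$.

**Step 3: Adding up the entropies.** From now on, $\hat A_i\hat L_i$ denotes the recovered active slot of letter $i$, and $F$ denotes all other outputs. Given $X_0$, these systems are an isometric image of $W$. Therefore
$$S(W|X_0)=S(\hat L^n|\hat A^nFX_0)+S(F|\hat A^nX_0)+S(\hat A^n|X_0).\tag{8}$$
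Each use of Lemma 10 below costs $O(h\,\delta_i^{1/8})$ for letter $i$. By (6) and concavity, these costs add up to at most $n\epsilon_T$.

For the first term of (8), use the chain rule and strong subadditivity to condition each $\hat L_i$ on all other outputs and on $X_0$. Claim (i) gives
$$S(\hat L^n|\hat A^nFX_0)\ge n(\log|L|-\epsilon_T).\tag{9}$$

For the second term, observe that the input is a mixture over the instructions $k^n$. Extend the state by a classical copy of $k^n$. Apply $(P_{b_i}\otimes P_{k_i})^\dagger$ to each $\hat A_i\hat E_i$, and discard $k^n$ and $\hat M^n$. On $X_0\hat A^nF$, this has only the effect of a unitary on $\hat A^n$ controlled by $X_0$.

By (ii), each pair $\hat A_i\hat E_i$ now lies in $\mathcal S$, except with probability $O(\sqrt{\delta_i})$. Apply the channel of Lemma 11 for the subspace $\mathcal S$ to one pair after another. These channels act on disjoint systems and contract the trace norm. So the $i$-th step moves the state by $O(\delta_i^{1/4})$, and preserves the marginal outside the $i$-th pair. Lemma 10 bounds the resulting changes of $S(\hat A^nFX_0)$ and $S(\hat A^nX_0)$.

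The final state is supported on $\mathcal S^{\otimes n}\otimes F$ for each value of $X_0$. By Lemma 4(a), the original state thus satisfies
$$S(F|\hat A^nX_0)\ge-n(Q+\epsilon_T).\tag{10}$$

For the third term, replace the input $\Phi_{b_i}$ in every letter by halves of two maximally entangled states, with references $\bar A_i$ and $\bar G_i$. A Bell measurement on $\bar A_i\bar G_i$ generates $b_i$ and restores the original experiment. It can be postponed to the end, because the isometry of Step 1 does not depend on $b^n$.

Before these measurements, reset the pairs $\bar A_i\hat A_i$ to $\Phi$, one after another. By (iii) and Lemma 11, the $i$-th reset moves the state by $O(\delta_i^{1/4})$. After the measurements, consecutive states have the same marginal outside $\hat A_ib_i$. Lemma 10 therefore bounds the change of $S(\hat A^nb^n|s^ny^n)$.

Once all pairs are reset, the measurements teleport $\bar G^n$ to $\hat A^n$, up to the operators $P_{b_i}$. Given $s^ny^n$, the system $\bar G^n$ is maximally mixed, so this entropy becomes $3n\log d$. In the original state, $S(b^n|s^ny^n)=2n\log d$. Hence
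$$S(\hat A^n|X_0)\ge n(\log d-\epsilon_T).\tag{11}$$

Since $h=\log d+\log|L|$, Eqs. (8)–(11) prove the first assertion.

**Step 4: The case $n=1$.** By (9),
$$I(b:W|s,y)\le I(b:\hat AF|s,y)+\epsilon_T .$$
After the reset in the proof of (11), the state of $\hat AF$ given $X_0$ is $P_b\nu_{sy}P_b^\dagger$. Here $b$ is uniform, and $\nu_{sy}$ has marginal $\pi^{\hat A}$. For such a state,
$$I(b:\hat AF|s,y)=\log d-S(\hat A|FX_0)=I(\hat A:F|X_0).$$
By Lemma 10, this identity holds within $\epsilon_T$ for the original state. Finally, the correction onto $\mathcal S$ in the proof of (10), together with the definition of $\Gamma$, gives $I(\hat A:F|X_0)\le\Gamma+\epsilon_T$. ∎

## References

[1] D. Slepian and J. K. Wolf, IEEE Trans. Inf. Theory **19**, 471 (1973).

[2] B. Schumacher, Phys. Rev. A **51**, 2738 (1995).

[3] A. Winter, *Coding theorems of quantum information theory*, PhD thesis, arXiv:quant-ph/9907077.

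[4] I. Devetak and A. Winter, Phys. Rev. A **68**, 042301 (2003).

[5] C. Ahn, A. Doherty, P. Hayden and A. Winter, *On the distributed compression of quantum information*, arXiv:quant-ph/0403042.

[6] Z. B. Khanian and A. Winter, *Distributed compression of correlated classical-quantum sources or: the price of ignorance*, arXiv:1811.09177. Numbering refers to the version of November 2018.

[7] E. Wakakuwa, Y. Nakata and M.-H. Hsieh, *One-shot hybrid state redistribution*, arXiv:2006.12059.

[8] Z. B. Khanian and A. Winter, *A rate-distortion perspective on quantum state redistribution*, arXiv:2112.11952.

[9] Z. B. Khanian and A. Winter, *Entanglement-assisted quantum data compression*, arXiv:1901.06346.

[10] *The uncomputability of quantum capacity*, preprint, arXiv:2612.19998 (2026).

[11] S. Lloyd, Phys. Rev. A **55**, 1613 (1997); P. W. Shor, MSRI lecture (2002); I. Devetak, IEEE Trans. Inf. Theory **51**, 44 (2005).

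[12] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, IEEE Trans. Inf. Theory **48**, 2637 (2002).

[13] P. W. Shor, Commun. Math. Phys. **246**, 453 (2004).

[14] B. M. Terhal, M. Horodecki, D. W. Leung and D. P. DiVincenzo, J. Math. Phys. **43**, 4286 (2002); N. Datta, M.-H. Hsieh and M. M. Wilde, IEEE Trans. Inf. Theory **59**, 615 (2013).

[15] C. H. Bennett and G. Brassard, Proc. IEEE Int. Conf. on Computers, Systems and Signal Processing, 175 (1984); A. Broadbent, G. Gutoski and D. Stebila, *Quantum one-time programs*, CRYPTO 2013.

[16] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, SODA 2012.

[17] D. Leung and G. Smith, Commun. Math. Phys. **292**, 201 (2009).

[18] R. Alicki and M. Fannes, J. Phys. A **37**, L55 (2004); A. Winter, Commun. Math. Phys. **347**, 291 (2016).

[19] A. Winter, IEEE Trans. Inf. Theory **45**, 2481 (1999); T. Ogawa and H. Nagaoka, IEEE Trans. Inf. Theory **53**, 2261 (2007).

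[20] M. Christandl and A. Winter, IEEE Trans. Inf. Theory **51**, 3159 (2005).

[21] H. Barnum and E. Knill, J. Math. Phys. **43**, 2097 (2002).

[22] A. Abeyesinghe, I. Devetak, P. Hayden and A. Winter, Proc. R. Soc. A **465**, 2537 (2009); P. Hayden and J. Preskill, JHEP **09**, 120 (2007).
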